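# Which Quasi-Arithmetic Means Have the Optimal Stepsize Property, and at What Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the gradient method $x_{k+1}=x_k-\alpha_kg_k$ for a symmetric positive definite system $Ax=b$, the best constant stepsize is $\alpha^*=2/(\lambda_1+\lambda_n)$, where $\lambda_1<\lambda_n$ are the extreme eigenvalues of $A$. Dai and Yang proved that $\alpha_k=\|g_k\|/\|Ag_k\|$ tends to $\alpha^*$ whenever $g_1$ has nonzero components in both extreme eigenspaces. We determine all stepsizes of the form
$$1/\alpha_k=\phi^{-1}\big(g_k^T\phi(A)g_k/g_k^Tg_k\big),\qquad \phi\in C^3,\quad \phi'\ne0,$$
that share this property. They are those for which the Schwarzian derivative of $\phi$ is nonpositive and vanishes on no interval. In particular, the power mean of order $r$ has the property exactly when $|r|>1$.

For these stepsizes we also prove that the error is $O(L/k)$ at iteration $k$ and $O(L)$ in total, where $e^{-L}$ is the product of the two extreme spectral weights of $g_1$. Both orders are sharp. The constants depend only on $\phi$, $\lambda_1$ and $\lambda_n$, so neither the dimension nor a spectral gap enters. The same upper bounds hold for the resulting estimates of $\lambda_1$ and $\lambda_n$, and the convergence extends to bounded operators on Hilbert space.

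**Key words:** linear system, gradient method, optimal stepsize, power mean, Schwarzian derivative.

**Mathematics Subject Classification:** 65F10, 65F15.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), with extreme eigenvalues $\lambda_1<\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. A gradient method for $Ax=b$ generates
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b, \tag{1.1}$$
so that $g_{k+1}=(I-\alpha_kA)g_k$. The norm $\|I-\alpha A\|_2$ is smallest at
$$\alpha^*=\frac{2}{\lambda_1+\lambda_n}. \tag{1.2}$$

The steepest descent stepsize $g_k^Tg_k/g_k^TAg_k$ does not in general approach this value. Akaike [1] showed that it tends to a two-cycle. His result was extended to weighted versions of the stepsize in [10, 5], and to Hilbert space in [10]. Links with optimal design are developed in [3].

Dai and Yang [2, Theorem 2.1] found that the stepsize
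$$\alpha_k=\|g_k\|/\|Ag_k\| \tag{1.3}$$
does converge to $\alpha^*$, provided that $g_1$ has nonzero components in both extreme eigenspaces. They also showed that the sum and the difference of consecutive normalized gradients reveal the two extreme eigenvectors. Their theorem gives no rate. It underlies the methods of [4, 12].

More recently, Wang et al. [11] proved convergence to $\alpha^*$ for a rule that stores past curvature estimates. Lu, Diakonikolas and Wang [8] recovered both extreme eigenvectors, at rates depending on the spectral gaps, by different iterations on the sphere.

The reciprocal of (1.3) is a weighted quadratic mean of the eigenvalues, while steepest descent uses the arithmetic mean. At the end of [2], Dai and Yang report numerical evidence that their key lemma remains true for the power mean of any order $r>1$, that is, for
$$\alpha_k=\big(g_k^Tg_k/g_k^TA^rg_k\big)^{1/r}. \tag{1.4}$$
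This raises two questions: which means lead to $\alpha^*$, and how quickly?

We answer both for smooth quasi-arithmetic means. Let $J\subset(0,\infty)$ be an open interval. Call $\phi\in C^3(J)$ a *generator* if $\phi'$ has no zero. When the eigenvalues of $A$ lie in $J$, put
$$\frac1{\alpha_k}=\phi^{-1}\left(\frac{g_k^T\phi(A)g_k}{g_k^Tg_k}\right). \tag{1.5}$$
The deciding quantity is the Schwarzian derivative $S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$. We prove that the conclusion of Dai and Yang holds for all such matrices if and only if
$$S\phi\le0\ \text{ on }J,\quad\text{and }S\phi\text{ vanishes identically on no open subinterval.} \tag{S}$$
Under (S), we also bound the error at every iteration. To our knowledge these bounds are new even for (1.3).

Section 2 contains the theorems and their proofs. The examples in Section 3 show that the gap-free rates are sharp. They also show that the lemma of [2], read literally, fails for every $r>1$ other than $2$, so a different argument is needed. Section 4 gives some further remarks.

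## 2. Theoretical Analysis

Let $P_1$ and $P_n$ be the orthogonal projections onto the eigenspaces of $\lambda_1$ and $\lambda_n$. As in [2], the starting point is required to satisfy
$$P_1g_1\ne0,\qquad P_ng_1\neq0. \tag{2.1}$$
Let $u_1,u_n$ be these two vectors scaled to unit length, and write
$$y_k=\frac{g_k}{\|g_k\|},\qquad y_k^\pm=y_k\pm y_{k+1},\qquad D=\lambda_n-\lambda_1,\qquad \sigma=\frac{D}{\lambda_1+\lambda_n}.$$

**Theorem 2.1** *For a generator $\phi$ on $J$ and the method (1.1), (1.5), the following are equivalent.*

*(i) Condition (S) holds.*

*(ii) $\alpha_k\to\alpha^*$ for every SPD matrix with eigenvalues in $J$ and $\lambda_1<\lambda_n$, and every starting point satisfying (2.1).*

*(iii) Statement (ii) holds for $2\times2$ matrices.*

*If they hold, then in the setting of (ii),*
$$y_k^+\to2\sqrt{1-q}\,u_1,\qquad(-1)^{k-1}y_k^-\to2\sqrt q\,u_n,\qquad q=\frac{\phi(1/\alpha^*)-\phi(\lambda_1)}{\phi(\lambda_n)-\phi(\lambda_1)}. \tag{2.2}$$
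*In particular, the stepsize (1.4), with real $r\ne0$, satisfies (ii) if and only if $|r|>1$.*

To state the rates, let $R(y)=y^TAy/y^Ty$ and
$$E_k=\left|\frac{\alpha^*}{\alpha_k}-1\right|+\frac{R(y_k^+)-\lambda_1}{D}+\frac{\lambda_n-R(y_k^-)}{D},\qquad L=\log\frac1{\|P_1y_1\|^2\|P_ny_1\|^2}.$$
Each term of $E_k$ lies in $[0,1]$, and $L\ge\log4$.

**Theorem 2.2** *Assume (S) and the setting of Theorem 2.1(ii). There is a constant $C$, depending only on $\phi,\lambda_1,\lambda_n$, such that*
$$\sum_{k\ge1}E_k\le CL,\qquad E_k\le\frac{CL}{k}\quad(k\ge1). \tag{2.3}$$
*If $0<\delta\le\frac12$ and all eigenvalues other than $\lambda_1,\lambda_n$ lie in $[\lambda_1+\delta D,\lambda_n-\delta D]$, then also*
$$E_k\le\exp(CL-\delta k/C). \tag{2.4}$$
*For (1.4) with $r>1$ and $\kappa\ge2$, the constant can be chosen to depend on $r$ alone. For (1.3) and every $\kappa>1$,*
$$\sum_{k\ge1}\left|\frac{\alpha^*}{\alpha_k}-1\right|\le\frac{6\kappa}{\kappa-1}L,\qquad\left|\frac{\alpha^*}{\alpha_k}-1\right|\le\sqrt{\frac{10L}{k}}. \tag{2.5}$$

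**Theorem 2.3** *Assume (S). Let $A$ be a bounded self-adjoint operator on a real Hilbert space, with spectrum in $J$, and suppose that $g_1$ is neither zero nor an eigenvector. Let $\lambda_1<\lambda_n$ now denote the endpoints of the support of the spectral measure of $g_1$. Then $E_k\to0$.*

*If, for some $c,\beta>0$ and all small $\eta>0$, this measure gives mass at least $c\eta^\beta$ to the $\eta$-neighbourhood of each endpoint, then $E_k=O(k^{-1}\log k)$.*

The proofs rest on six lemmas. Following Akaike [1], we view the iteration as a transformation of probability measures. Put
$$X=\frac{A-\lambda_1I}{D},\qquad \tau_k=\frac{\alpha_k^{-1}-\lambda_1}{D},\qquad f(t)=\frac{\phi(\lambda_1+Dt)-\phi(\lambda_1)}{\phi(\lambda_n)-\phi(\lambda_1)}.$$
Then $f'>0$, $f(0)=0$, $f(\frac12)=q$, $f(1)=1$ and $Sf(t)=D^2S\phi(\lambda_1+Dt)$. Moreover,
$$\alpha^*/\alpha_k-1=2\sigma(\tau_k-\tfrac12). \tag{2.6}$$

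Let $p_k$ be the spectral measure of $X$ at $y_k$. It is a probability measure on $[0,1]$. With $\rho_k=(\int(t-\tau_k)^2dp_k)^{1/2}$ we have
$$f(\tau_k)=\int f\,dp_k,\qquad y_{k+1}=\frac{(\tau_kI-X)y_k}{\rho_k},\qquad dp_{k+1}=\frac{(t-\tau_k)^2}{\rho_k^2}\,dp_k. \tag{2.7}$$
In all three theorems, $0$ and $1$ belong to the support of $p_1$. By induction they belong to the support of every $p_k$, so $0<\tau_k<1$ and $\rho_k>0$. Unless stated otherwise, the lemmas assume nothing more about $p_1$.

Consider the divided difference
$$h(t,s)=\frac{f(t)-f(s)}{t-s}=\int_0^1f'(s+\xi(t-s))\,d\xi .$$
It is positive and $C^2$ on $[0,1]^2$. Put $\Theta=-\partial_t\partial_s\log h$, and for $0<s<1$ put
$$\ell(s)=\log\frac s{1-s},\qquad w(s)=\ell(f(s))-\ell(q),\qquad\psi=w-\ell .$$
These three functions vanish at $\frac12$. Also $\ell'\ge4$, $w'>0$, and
$$\psi(s)=\log\frac{h(0,s)}{h(1,s)}-\ell(q),\qquad\psi'(s)=\int_0^1\Theta(t,s)\,dt. \tag{2.8}$$
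Formula (2.8) extends $\psi$ to a $C^1$ function on $[0,1]$.

The first lemma is a form of the classical relation between the Schwarzian derivative and cross-ratios; see [9].

**Lemma 2.4** *(a) Under (S), $\Theta\ge0$ and $\mu:=\min\{1,\min_{[0,1]}\psi'\}>0$.*

*(b) If $Sf\le-2\beta<0$ on $[0,1]$, then $\mu\ge\beta/(3+\beta)$.*

*(c) If $Sf\ge0$ on $[0,1]$, then $\psi'\le0$.*

**Proof** Fix $s$ and let $z(t)=(f(t)-f(s))/\sqrt{f'(t)f'(s)}$, which is positive for $t>s$. Differentiation gives
$$z(s)=0,\qquad z'(s)=1,\qquad z''=-\tfrac12(Sf)z,\qquad\Theta(t,s)=\frac1{(t-s)^2}-\frac1{z(t)^2}.$$
Under (S), $z$ is strictly convex for $t>s$. Hence $z(t)>t-s$ and $\Theta(t,s)>0$. As $\Theta$ is symmetric and continuous, (a) follows from (2.8).

In case (b), $z''\ge\beta(t-s)$, so $z\ge(t-s)(1+\beta(t-s)^2/6)$. Thus $z^2\ge(t-s)^2(1+\beta(t-s)^2/3)$, which gives $\Theta\ge\beta/(3+\beta)$.

In case (c), $z$ is concave for $t>s$, so $0<z\le t-s$ and $\Theta\le0$. □

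**Condition (S) is assumed in Lemmas 2.5–2.9.** We reweight $p_k$ by setting
$$d\nu_k=\frac{h(t,\tau_k)\,dp_k}{\int h(t,\tau_k)\,dp_k}.$$
By (2.7), the ordinary mean of $\nu_k$ is $\tau_k$. Let $v_k>0$ be its variance, and put
$$m_k=\int t(1-t)\,d\nu_k,\qquad e_k=\tfrac14-v_k=(\tau_k-\tfrac12)^2+m_k. \tag{2.9}$$

When studying a single step, we write $a=\tau_k$, $a'=\tau_{k+1}$ and
$$\omega(t)=\frac{h(t,a')}{h(t,a)},\qquad N=\int(t-a)^2\omega\,d\nu_k,\qquad F(t)=F_k(t)=\frac{(t-a)(t-a')\omega(t)}N.$$
Then $d\nu_{k+1}=N^{-1}(t-a)^2\omega\,d\nu_k$. Consequently
$$(t-a')\,d\nu_{k+1}=F(t)(t-a)\,d\nu_k,\qquad\int(t-a)F\,d\nu_k=0. \tag{2.10}$$

The reflection $t\mapsto1-t$, $f\mapsto1-f(1-\cdot)$ preserves (2.7) and the sign condition on $Sf$. For a statement about one step that is symmetric in the two endpoints, we may therefore assume $a\le a'$.

**Lemma 2.5** *Let $a\le a'$. Then $\omega$ is nonincreasing. The function $F$ is strictly decreasing on $[0,a]$ and strictly increasing on $[a',1]$, and*
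$$\begin{aligned}
(1-t/a)^2&\le F(t)/F(0)\le1-t/a&&\text{on }[0,a],\\
-\frac{(a'-a)^2}{4aa'}&\le F(t)/F(0)\le0&&\text{on }[a,a'],\\
\Big(\frac{t-a'}{1-a'}\Big)^2&\le F(t)/F(1)\le\frac{t-a}{1-a}&&\text{on }[a',1].
\end{aligned}$$

**Proof** We have $(\log\omega)'(t)=-\int_a^{a'}\Theta(t,s)\,ds\le0$. The definition of $F$ now gives the monotonicity and the upper bound on $[0,a]$, both bounds on $[a,a']$, and the lower bound on $[a',1]$.

For the remaining claims, write $NF(t)=(t-a)^2Q(t)$, where
$$Q(t)=1-\frac{f(a')-f(a)}{f(t)-f(a)}.$$
They follow because $Q$ is positive and nondecreasing on each of $[0,a)$ and $(a',1]$. □

The next lemma is the heart of the analysis. Its proof counts sign changes, a device familiar from [6].

**Lemma 2.6** *For every $k$, we have $F_k(0)\ge1$, $F_k(1)\ge1$ and $v_{k+1}\ge v_k$. Moreover,*
$$m_k\le\tfrac12d_k,\qquad\text{where }d_k=\log F_k(0)+\log F_k(1). \tag{2.11}$$

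**Proof** Assume $a\le a'$ and let $\bar F=\int F\,d\nu_k$. Since $\omega$ is nonincreasing and $\nu_k$ has mean $a$,
$$\bar F=1-\frac{a'-a}N\int(t-a)\big(\omega(t)-\omega(a)\big)\,d\nu_k\ge1.$$
By (2.10), $F-\bar F$ is orthogonal in $L^2(\nu_k)$ to all affine functions.

Suppose that $F(0)<\bar F$. By Lemma 2.5, $F<\bar F$ on $[0,a']$, so $F$ attains the value $\bar F$ at a single point $t_1\in(a',1]$. The function $(t-t_1)(F-\bar F)$ is nonnegative on $[0,1]$ and positive near $0$. Its integral is therefore positive, contradicting orthogonality. Hence $F(0)\ge\bar F$.

If $F(1)<\bar F$, the same contradiction arises from $(t_0-t)(F-\bar F)$, where $t_0\in[0,a)$ and $F(t_0)=\bar F$. Hence $F(1)\geq\bar F$.

It follows that $F=\bar F$ at some $t_0\in[0,a)$ and some $t_1\in(a',1]$, and that $(t-t_0)(t-t_1)(F-\bar F)\ge0$ on $[0,1]$. The quadratics $(t-t_0)(t-t_1)$ and $(t-a)^2$ differ by an affine function. Thus (2.10) gives
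$$v_{k+1}=\int(t-a)(t-a')\,d\nu_{k+1}=\int(t-a)^2F\,d\nu_k\ge\bar Fv_k\ge v_k.$$

Finally, put $F^*=\max\{F(0),F(1)\}$, $\xi=t/a$ and $\zeta=(1-t)/(1-a)$. Lemma 2.5 shows that $1-F/F^*\ge\min\{\xi,\zeta\}$ on $[0,1]$. Hence
$$\xi\zeta\le(1-F/F^*)(\xi+\zeta).$$
The function $\xi+\zeta$ is affine and equals $2$ at $t=a$. Integrating and using (2.10), we obtain
$$\frac{m_k}{a(1-a)}\le2\Big(1-\frac{\bar F}{F^*}\Big)\le2\Big(1-\frac1{F^*}\Big)\le2\log F^*\le2d_k .$$
Since $a(1-a)\le\frac14$, this proves (2.11). □

Write
$$w_k=w(\tau_k),\qquad\varepsilon_k=\log\frac{F_k(0)}{F_k(1)},\qquad G_k=\sum_{j\le k}d_j,\qquad\Lambda_k=|w_1|+G_k .$$
By Lemma 2.6, $|\varepsilon_k|\le d_k$, the sequence $\Lambda_k$ is nondecreasing, and $e_k$ is nonincreasing.

**Lemma 2.7** *For every $k$,*
$$|w_{k+1}|\le|w_k|-2\mu|\tau_k-\tfrac12|+|\varepsilon_k|, \tag{2.12}$$
$$\sum_{j\le k}|\tau_j-\tfrac12|\le\frac{\Lambda_k}{2\mu},\qquad ke_k\le\sum_{j\le k}e_j\le\frac{\Lambda_k}{4\mu}+\frac{G_k}2\le\frac{\Lambda_k}\mu. \tag{2.13}$$
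*If $p_1(\{0\})\,p_1(\{1\})=e^{-L}>0$, then*
$$G_k\le2L+2\log\big(\tfrac14\max f'\big),\qquad|w_1|\le L+|\ell(q)|. \tag{2.14}$$

**Proof** The definition of $F$ and (2.8) give $\varepsilon_k=\ell(a)+\ell(a')+\psi(a')-\psi(a)$. Thus
$$w_k=\psi(\tau_k)+\ell(\tau_k),\qquad w_{k+1}=\psi(\tau_k)-\ell(\tau_k)+\varepsilon_k .$$
Both $\psi(\tau_k)$ and $\ell(\tau_k)$ have the sign of $\tau_k-\frac12$ and modulus at least $\mu|\tau_k-\frac12|$. This gives (2.12). Summing (2.12) gives the first part of (2.13). The second part follows from $e_j\le\frac12|\tau_j-\frac12|+\frac12d_j$.

Next let $\pi_k=\tau_k\nu_k(\{0\})$. By (2.10), $\pi_{k+1}=F_k(0)\pi_k$. Since $\nu_k$ has mean $\tau_k$, we have $\pi_k\le\tau_k(1-\tau_k)\le\frac14$. On the other hand,
$$\pi_1=\frac{p_1(\{0\})f(\tau_1)}{\int h(t,\tau_1)\,dp_1}\ge\frac{e^{-L}}{\max f'},$$
because $f(\tau_1)\ge p_1(\{1\})$. Hence $\prod_{j\le k}F_j(0)\le\frac14e^L\max f'$. The same bound holds at the endpoint $1$, which proves the estimate of $G_k$. The estimate of $w_1$ follows from $p_1(\{1\})\le f(\tau_1)\le1-p_1(\{0\})$. □

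For the last two lemmas, fix $B\ge1$ such that
$$f'\le B\ \text{ on }[0,1],\qquad h\ge1/B\ \text{ on }[0,1]\times[\tfrac13,\tfrac23].$$
Then $|\ell(q)|\le2\log B$, and on $[\frac13,\frac23]$
$$w'(s)=\frac{f'(s)}{s(1-s)h(0,s)h(1,s)}\le M:=5B^3.$$
Furthermore,
$$B^{-2}\nu_k\le p_k\le B^2\nu_k\qquad\text{whenever }\tau_k\in[\tfrac13,\tfrac23]. \tag{2.15}$$

**Lemma 2.8** *If $e_k\le1/66$, then $\tau_k,\tau_{k+1}\in[\frac13,\frac23]$ and*
$$|w_{k+1}|\le(1-2\mu/M)|w_k|+66m_k. \tag{2.16}$$
*For every $k$,*
$$|\tau_k-\tfrac12|\le\frac{85B^3\Lambda_k}{\mu^2k}. \tag{2.17}$$

**Proof** Let $e_k\le1/66$. By (2.9) and monotonicity, $a,a'\in[\frac13,\frac23]$ and $v_k\ge\frac29$. Assume $a\le a'$, and put $\hat F(t)=(1-t)F(0)+tF(1)$. Lemma 2.5 gives
$$|F-\hat F|\le\begin{cases}7F^*t&\text{on }[0,\frac13],\\ 2F^*&\text{on }[\frac13,\frac23],\\ 7F^*(1-t)&\text{on }[\frac23,1].\end{cases}$$
So $|F-\hat F|\le11F^*t(1-t)$ on $[0,1]$. By (2.10),
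$$|F(1)-F(0)|\,v_k=\Big|\int(t-a)(F-\hat F)\,d\nu_k\Big|\le\tfrac{22}3F^*m_k .$$
Thus $1-e^{-|\varepsilon_k|}\le33m_k\le\frac12$, whence $|\varepsilon_k|\le66m_k$. Since $|w_k|\le M|\tau_k-\frac12|$, inequality (2.12) yields (2.16).

To prove (2.17), put $\eta=\Lambda_k/(\mu k)$. If $\eta>1/132$, then $|\tau_k-\frac12|\le66\eta$ and we are done. Otherwise (2.13) gives $e_j\le2\eta\le1/66$ for $k/2\le j\le k$. For these $j$,
$$|w_{j+1}|\le(1-2\mu/M)|w_j|+132\eta .$$
There are at least $k/2$ such indices, so by (2.13) one of them has $|\tau_j-\frac12|\le\eta$, and hence $|w_j|\le M\eta$. Induction from that index gives $|w_k|\le66M\eta/\mu$. Finally, $4|\tau_k-\frac12|\le|\ell(\tau_k)|\le|w_k|$. □

**Lemma 2.9** *For every $k$, we have $y_k^\pm\ne0$ and $E_k\le2|\tau_k-\frac12|+1440B^4e_k$.*

**Proof** By (2.7), $y_k^\pm$ is the image of $y_k$ under a nonconstant affine function of $X$. As the support of $p_k$ contains at least two points, $y_k^\pm\neq0$. With $\xi=\rho_k+\tau_k-1$ we have
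$$\frac{R(y_k^+)-\lambda_1}D=\frac{\int t(1-t+\xi)^2\,dp_k}{\int(1-t+\xi)^2\,dp_k}. \tag{2.18}$$
By (2.6) and reflection, it suffices to bound (2.18) by $720B^4e_k$. The quotient is at most $1$, so we may assume $e_k\le1/(324B^4)$. Then (2.15) applies, and $\int t(1-t)\,dp_k\le B^2e_k$.

In the norm of $L^2(p_k)$ we have $\|t-\frac12\|^2=\frac14-\int t(1-t)\,dp_k$ and $\rho_k=\|t-\tau_k\|$. Since $|\tau_k-\frac12|\le\sqrt{e_k}$, it follows that
$$|\rho_k-\tfrac12|\le(B+1)\sqrt{e_k},\qquad|\xi|\le3B\sqrt{e_k}\le\frac1{6B}.$$
The numerator in (2.18) is therefore at most $2B^2e_k+2\xi^2\le20B^2e_k$. By (2.15), $\|1-t\|\ge(1-\tau_k)/B\ge1/(3B)$, so the denominator is at least $1/(36B^2)$. □

We can now prove the three theorems.

**Proof of Theorem 2.1.** Assume (i). By (2.14), $\Lambda_k$ is bounded, so $e_k\to0$ by (2.13). Hence $\tau_k\to\frac12$, which is (ii).

We also have $m_k\to0$. As the spectrum is finite, (2.15) gives $p_k((0,1))\to0$, and then (2.7) gives $p_k(\{1\})\to q$. By (2.7) again, $P_1y_k$ is a positive multiple of $u_1$, and $P_ny_k$ is a positive multiple of $(-1)^{k-1}u_n$. This proves (2.2).

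Clearly (ii) implies (iii). Suppose now that (i) fails. Then $S\phi\ge0$ on some interval $[\lambda_1,\lambda_2]\subset J$ with $\lambda_1<\lambda_2$. Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$. In dimension two, $p_k(\{1\})=f(\tau_k)$, so for any generator (2.7) becomes
$$w_{k+1}=w_k-2\ell(\tau_k)=\psi(\tau_k)-\ell(\tau_k). \tag{2.19}$$
By Lemma 2.4(c), $\psi\ell\le0$. Hence
$$|w_{k+1}|=|\psi(\tau_k)|+|\ell(\tau_k)|\ge|w_k|.$$
So $\alpha_k\not\to\alpha^*$ unless $\alpha_1=\alpha^*$, and (iii) fails.

The statement about (1.4) follows from $S(\lambda^r)=(1-r^2)/(2\lambda^2)$. □

**Proof of Theorem 2.2.** Below, $C$ denotes constants that depend only on $B$ and on a positive lower bound for $\mu$. By (2.14),
$$\Lambda_k\le\Lambda:=3L+4\log B\le CL.$$
So (2.3) follows from (2.13), (2.17) and Lemma 2.9.

For (2.4), let $k_0=\lceil66\Lambda/\mu\rceil\le CL$. For $k\ge k_0$ we have $e_k\le1/66$, so $a,a'\in[\frac13,\frac23]$. Lemma 2.5 then gives $|F_k|\le(1-\delta)e^{d_k}$ on $[\delta,1-\delta]$. By (2.10),
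$$I_k:=\int_{(0,1)}|t-\tau_k|\,d\nu_k\le e^{\Lambda}(1-\delta)^{k-k_0}.$$
Since $B^{-2}\le\omega\le B^2$ and $N\ge2/(9B^2)$, we have $m_{k+1}\le\nu_{k+1}((0,1))\le5B^4I_k$. Thus $m_k\le\exp(CL-\delta k)$ for $k>k_0$. Also $|w_{k_0+1}|\le M$, so induction in (2.16) gives
$$|w_k|\le\exp(CL-\delta k\mu/M)\qquad(k>k_0).$$
Together with (2.9) and Lemma 2.9, this proves (2.4) for $k>k_0$. For $k\le k_0$ it follows from $E_k\le3$, after enlarging $C$.

Now let $\phi(\lambda)=\lambda^r$ with $r>1$, and put $c=\lambda_1/D$. The ratio $f'(t)/(rt^{r-1})$ is a multiple of $(1+c/t)^{r-1}$, which decreases. Since $f(t)$ and $t^r$ agree at $0$ and $1$, we get $f(t)\ge t^r$. As $f$ is convex,
$$\max f'=f'(1)\le r,\qquad h(t,s)\ge f(s)/s\ge s^{r-1}.$$
So we may take $B=3^r$. If $\kappa\ge2$, then $Sf\le-(r^2-1)/8$, and Lemma 2.4(b) bounds $\mu$ from below in terms of $r$ alone.

Finally let $r=2$. Then $\max f'\le2$ and $\frac14\le q\le\frac12$, so (2.14) gives $G_k\le2L-\log4$ and $\Lambda_k\le3L$. Here $h(t,s)$ is a multiple of $2c+t+s$, and $2c+1=1/\sigma$. Therefore
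$$\psi'(s)=\frac1{(2c+s)(2c+1+s)},\qquad\mu=\frac{\sigma^2}{1+\sigma}. \tag{2.20}$$
By (2.6) and (2.13), the sum in (2.5) is at most $3\sigma L/\mu=6\kappa L/(\kappa-1)$, and
$$\Big(\frac{\alpha^*}{\alpha_k}-1\Big)^2\le4\sigma^2e_k\le\big(3(1+\sigma)+4\sigma^2\big)\frac Lk\le\frac{10L}k.\qquad\square$$

**Proof of Theorem 2.3.** Since $\tau_j(1-\tau_j)\ge v_j\ge v_1$, every $\tau_j$ lies in $[v_1,1-v_1]$. Let $0<\eta<v_1$. Lemma 2.5 and its reflection give $F_j(t)\ge(1-\eta/v_1)^2F_j(0)$ on $[0,\eta]$. Iterating (2.10), we obtain
$$1\ge\int_{[0,\eta]}(\tau_{k+1}-t)\,d\nu_{k+1}\ge(1-\eta/v_1)^{2k}\,(v_1-\eta)\,\nu_1([0,\eta])\prod_{j\le k}F_j(0).$$
The analogous inequality holds at the endpoint $1$. Both endpoints lie in the support of $\nu_1$, so
$$\limsup_{k\to\infty}G_k/k\le-4\log(1-\eta/v_1).$$
Letting $\eta\to0$ gives $\Lambda_k=o(k)$. Under the additional hypothesis, the choice $\eta=v_1/(2k)$ gives $\Lambda_k=O(\log k)$. Both claims follow, because $E_k=O(\Lambda_k/k)$ by (2.13), (2.17) and Lemma 2.9. □

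**Remark** If $y_1$ is uniformly distributed on the unit sphere of $\mathbb R^n$, then
$$\mathbb E L\le2(\mathbb E\log\chi_n^2-\mathbb E\log\chi_1^2)\le2\log n+3.$$
So for (1.4) with $r>1$ and $\kappa\ge2$, the expected value of $E_k$ is at most $C_r(\log n)/k$, however ill-conditioned $A$ may be. This is the order that Kuczyński and Woźniakowski [7] obtained for the power method applied to the largest eigenvalue.

## 3. Extremal examples

We test the theory on three families of small problems that can be analysed by hand.

**Example 3.1 (both orders in (2.3) are sharp).** Fix $\phi$ satisfying (S), and fix $\lambda_1<\lambda_n$ in $J$. For every sufficiently large $L$ and every integer $k\ge L$, we construct a $3\times3$ problem with these data such that
$$\sum_{j=k}^{2k-1}\left|\frac{\alpha^*}{\alpha_j}-1\right|\ge\frac{\sigma L}{500}. \tag{3.1}$$
In particular, the error at some index $j\in[k,2k)$ is at least $\sigma L/(500j)$.

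Let $\theta=L/(100k)$ and $X=\operatorname{diag}(0,1-\theta,1)$. Denote the three weights of $p_j$ by $p_j^{(1)},p_j^{(2)},p_j^{(3)}$. Impose $\tau_1=\frac12$, that is,
$$p_1^{(2)}=(q-p_1^{(3)})/f(1-\theta).$$
As $p_1^{(3)}$ runs from $0$ to $q$, the weight $p_1^{(1)}$ stays positive, and the product $p_1^{(1)}p_1^{(3)}$ runs from $0$ to $q(1-q)$. We may therefore make this product equal to $e^{-L}$.

Since $e_j\le e_1\le\theta\le1/100$, every $\tau_j$ lies in $[0.4,0.6]$. Hence $\nu_j(\{0\})\in[\frac13,\frac23]$. By (2.15), both $p_j^{(1)}$ and $p_j^{(2)}+p_j^{(3)}$ are at least $1/(3B^2)$.

For large $L$, the ratio $p_j^{(3)}/p_j^{(2)}$ thus starts at no more than $18B^4e^{-L}$. At each step it is multiplied by
$$\Big(1+\frac{\theta}{1-\theta-\tau_j}\Big)^2\le e^{6\theta}.$$
For large $L$ it therefore stays below $1$ while $j\le2k$. For these $j$, both $p_j^{(1)}$ and $p_j^{(2)}$ lie in $[1/(6B^2),1]$. Following their ratio from $j=k$ to $j=2k$, we find
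$$-\log(6B^2)\le\sum_{j=k}^{2k-1}\log\frac{1-\theta-\tau_j}{\tau_j}\le5\sum_{j=k}^{2k-1}|\tau_j-\tfrac12|-k\theta .$$
Since $k\theta=L/100$, this inequality and (2.6) give (3.1) for large $L$.

**Example 3.2 (the order $k^{-1/2}$ in (2.5) is sharp when all $\kappa>1$ are allowed).** Take $r=n=2$, $k\ge4$, $\sigma=k^{-1/2}$ and $\tau_1=\frac34$. Then $f(\tau_1)\in[\frac9{16},\frac34]$, so $L\le\log\frac{16}3$.

By (2.20), $0<\psi'\le\sigma^2/(1-\sigma)\le2\sigma^2$, so $|\psi|\le\frac12\sigma^2|\ell|$. Now (2.19) gives
$$|w_{j+1}|=|w_j|-2|\psi(\tau_j)|\ge(1-1/k)|w_j|.$$
Hence $|w_k|\ge e^{-1}\log3$, and $|\ell(\tau_k)|\ge\frac89|w_k|>0.35$. Therefore
$$\left|\frac{\alpha^*}{\alpha_k}-1\right|=\sigma\tanh\frac{|\ell(\tau_k)|}2>\frac1{6\sqrt k}.$$

**Example 3.3 (the monotone quantity of [2] is special to $r=2$).** Lemma 2.3 of [2] states that, for the stepsize (1.3), the quantity $\Delta_k=1/\alpha_k-R(g_k)$ is nondecreasing. Take instead (1.4) with $r>1$, $r\ne2$, and let $n=2$. Then
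$$\Delta_k=D(\tau_k-f(\tau_k)).$$
The strictly concave function $s-f(s)$ has a unique maximizer $s_0\in(0,1)$, at which $f'(s_0)=1$. Since $f'$ is strictly convex or strictly concave, $f'(\frac12)\ne\int_0^1f'=1$. So $s_0\ne\frac12$. If $\tau_1=s_0$, then $\tau_2\ne s_0$ by (2.19), and hence $\Delta_2<\Delta_1$.

## 4. Some discussions

Theorem 2.1 explains the different behaviour of steepest descent and the stepsize (1.3). Steepest descent has $\phi(\lambda)=\lambda$ and $S\phi\equiv0$, so it lies exactly on the boundary of condition (S). In that case $\psi\equiv0$, and (2.19) reduces to Akaike's two-cycle $w_{k+1}=-w_k$. A negative Schwarzian derivative damps this oscillation, and by Lemma 2.7 the interior eigenvalues of a matrix add only a summable perturbation.

Weighted means need no further work. If $W$ is positive and continuous on $J$, the vectors $W(A)^{1/2}g_k$ obey the same recurrence as $g_k$. All our statements about stepsizes therefore hold for
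$$\frac1{\alpha_k}=\phi^{-1}\left(\frac{g_k^TW(A)\phi(A)g_k}{g_k^TW(A)g_k}\right),$$
with $L$ computed from $W(A)^{1/2}g_1$. For instance, for any real $s$ and $r\neq0$, the stepsize $(g_k^TA^sg_k/g_k^TA^{s+r}g_k)^{1/r}$ has property (ii) of Theorem 2.1 exactly when $|r|>1$.

These methods are not asymptotically faster as linear solvers than the constant stepsize $\alpha^*$. What Theorem 2.2 shows is how early the spectral information becomes available. With (1.3) and a uniformly random initial gradient direction, $O(\log n)$ iterations give $\alpha^*$ to any fixed relative accuracy in the sense of (2.5), in expectation and for every condition number. By comparison, reducing the residual by a fixed factor at the rate $\sigma$ takes of order $\kappa$ iterations.

Our characterization is restricted to $C^3$ generators with nonvanishing derivative. We do not know its analogue for generators that are only continuous and strictly monotone.

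## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. 11 (1959) 1–16.

[2] Y. H. Dai and X. Q. Yang, *A new gradient method with an optimal stepsize property*, Comput. Optim. Appl. 33 (2006) 73–88.

[3] R. Haycroft, L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, *Optimal experimental design and quadratic optimization*, Tatra Mt. Math. Publ. 39 (2008) 115–123.

[4] Y. Huang, Y. H. Dai, X. W. Liu and H. Zhang, *Gradient methods exploiting spectral properties*, arXiv:1905.03870, 2019.

[5] Y. Huang, Y. H. Dai, X. W. Liu and H. Zhang, *On the asymptotic convergence and acceleration of gradient methods*, J. Sci. Comput. 90 (2022).

[6] S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific J. Math. 13 (1963) 1251–1279.

[7] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl. 13 (1992) 1094–1122.

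[8] Q. Lu, J. Diakonikolas and P. Wang, *Parameter-free Riemannian gradient methods for computing both extremal eigenvectors*, arXiv:2612.34026, 2026.

[9] W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, Berlin, 1993.

[10] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, *Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces*, Math. Program. 107 (2006) 409–438.

[11] Y. Wang, L. Ballotta, R. Carli, X. Cao and L. Schenato, *Pursuing optimal stepsize in adaptive gradient-based quadratic optimization*, arXiv:2608.03546, 2026.

[12] Q. Zou and F. Magoulès, *Fast gradient methods with alignment for symmetric linear systems without using Cauchy step*, arXiv:1909.01479, 2019.
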